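# What the Speed of Independence Judgments Reveals About Causal Direction

Claude

*Autonomous unpublished manuscript*

## Abstract

Two reasoners can disagree about what causes what and still give the same answer to every question about independence. We ask whether they would also take the same time. For the distributed three-color algorithm $\mathcal D^\ast$ of Nobandegani and Psaromiligkos, we determine the response time exactly and prove a gap theorem. The largest ratio between the response times of two causal graphs is at most $3/2$ if the graphs are Markov equivalent and so are their reversals. It lies in $[2,3)$ for all other Markov equivalent graphs, and is infinite otherwise. All three constants are sharp. Hence, if message delays vary by a factor below two, timing reveals the direction of every edge outside modules of a very restricted shape. The same threshold governs learning. Below it, the number of timed queries needed is $n^{w+\Theta(1)}$ for fixed $w$, where $w$ is the size of the largest module that is a clique. At the threshold, exponentially many queries are needed even for $w=1$.

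## 1 Introduction

Does stress cause both insomnia and headaches? Or does insomnia cause stress, which then causes headaches? Two people holding these views will agree that insomnia is relevant to headaches, and that it ceases to be relevant once stress is known. No question about independence will make them disagree. Could we tell them apart with a stopwatch?

Answers to independence questions determine a causal Bayes net only up to Markov equivalence (Verma & Pearl, 1990). A process-level model, however, also predicts how long each answer takes. Psychologists have long used response times to study the organization of memory (Collins & Quillian, 1969) and to separate serial from parallel processing (Schweickert, 1978; Townsend & Nozawa, 1995). Economists have shown that response times can identify preferences that choices leave open (Alós-Ferrer, Fehr, & Netzer, 2021).

For independence judgment, Nobandegani and Psaromiligkos (2018) proposed a message-passing model, $\mathcal D^\ast$, which decides $d$-separation along the edges of the reasoner's own causal graph. They bounded from above the time it needs to detect a dependence. In this work, we study the inverse question, which to our knowledge has not been considered: *how much of the graph can be recovered from those times?*

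The answers of $\mathcal D^\ast$ reveal the Markov equivalence class of the graph. We show that its fastest responses reveal the Markov equivalence class of the graph *with every arrow reversed*. Our main result is that these two classes together fix every response time to within a factor of $3/2$. We describe the ambiguity that remains and bound the number of queries an experimenter needs. Earlier work is compared with ours in the Technical Discussion, and the proofs are in Appendix A.

## 2 Preliminaries and Notations

All directed acyclic graphs (DAGs) have node set $V$, with $|V|=n$. We write $u\sim v$ for adjacency. A *query* $(A\perp\!\!\!\perp B\mid C)$ consists of disjoint sets of nodes, with $A$ and $B$ nonempty. Nodes of $C$ are *observed*. For a given query, $d_G(v)$, or simply $d(v)$, is the length of a shortest directed path from $v$ to $C$. It is $0$ on $C$, and $\infty$ if there is no such path.

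A *triple* $(a,b,c)$ consists of distinct nodes with $a\sim b\sim c$ and $a\not\sim c$. Its *type* is *collider* if $a\to b\leftarrow c$, *fork* if $a\leftarrow b\to c$, and *chain* otherwise. On an arbitrary walk, an interior node is *head-to-head* if both of its edges on the walk point into it.

Two DAGs are *Markov equivalent* if they have the same $d$-separations. We use four known facts.

- **(F1)** Two DAGs are Markov equivalent iff they have the same skeleton and colliders (Verma & Pearl, 1990).
- **(F2)** Markov equivalent DAGs are connected by a sequence of reversals of *covered* edges, that is, edges $x\to y$ with $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$ (Chickering, 1995).
- **(F3)** Call an edge *reversible* if its direction varies within the Markov equivalence class. An edge whose endpoints are joined by a path of reversible edges is itself reversible. This is a consequence of the essential graph being a chain graph (Andersson, Madigan, & Perlman, 1997).
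- **(F4)** The parents of a node $d$-separate it from its other non-descendants. If $S$ $d$-separates $a$ from $c$, then a triple $(a,b,c)$ is a collider iff $b\notin S$ (Pearl, 1988; Verma & Pearl, 1990).

**Def. 1. (Double Equivalence)** Two DAGs are *doubly equivalent* if they are Markov equivalent and remain so when all edges of both are reversed. By (F1), this means that they have the same skeleton, colliders, and forks.

The next notion plays the role that refutation-modules play in the original analysis of $\mathcal D^\ast$.

**Def. 2. (Route)** A walk is *admissible* if none of its edges has an observed tail. A *route* is an admissible walk $v_0,\dots,v_m$ from $A$ to $B$, together with an index $j\in\{0,\dots,m\}$ called the *pivot*. An edge of the walk is *inward* if it points toward position $j$. An inward edge with head $v_i$ has *cost*
$$d(v_i)+2+|j-i|.$$
The *duration* of the route is the maximum of $j$, $m-j$, and the costs of its inward edges. A *$t$-route* is a route of duration at most $t$. We write $\tau_G$ for the least duration of a route, with $\tau_G=\infty$ if there is no route of finite duration.

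Every observed node on a route is head-to-head, and every head-to-head node is the head of an inward edge.

## 3 The Response Time of $\mathcal D^\ast$

We first recall the algorithm. At time $0$, the nodes of $A$, $B$, and $C$ turn green, red, and white, respectively, and send their colors to their parents. The other nodes are uncolored. Observed nodes neither listen nor write to their children. A node that receives a color acts as follows.

- (i) If it already has a different color, it replies with that color.
- (ii) If it is uncolored, or if it is white and the message is not, it adopts the received color. It then sends this color to its parents and to the children it has already communicated with, omitting the sender.

A *clash* occurs when a green node receives red or a red node receives green. A clash occurs iff $C$ does not $d$-separate $A$ from $B$ (Nobandegani & Psaromiligkos, 2018, Proposition 1). The *response time* is the time of the first clash. When there is no clash we record $\infty$, so the time taken to confirm an independence is never used.

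Since $\mathcal D^\ast$ is asynchronous, we allow each message an arbitrary delay in $[1,\rho]$, processing included. We call $\rho\ge1$ the *jitter*.

**Proposition 1.** *At jitter $\rho$, the set of possible response times to a query is exactly $[\tau_G,\rho\,\tau_G]$.*

The proof is in Sec. A-I. Call $G$ and $H$ *indistinguishable at jitter $\rho$* if every query has a response time that is possible under both. Let $\Lambda(G,H)$ be the least $\lambda\ge1$ such that $\tau_G\le\lambda\tau_H$ and $\tau_H\le\lambda\tau_G$ for all queries, or $\infty$ if there is none. By Proposition 1, $G$ and $H$ are indistinguishable iff $\Lambda(G,H)\le\rho$.

Our main result follows; it is proved in Sec. A-III.

**Proposition 2.** *The following statements hold for any two DAGs $G$ and $H$.*

1. *If they are doubly equivalent, then $\Lambda(G,H)\le 3/2$.*
2. *If they are Markov equivalent but not doubly equivalent, then $2\le\Lambda(G,H)<3$. Moreover, $\tau_H\le\max\{2,\,3\tau_G-2\}$ for every query.*
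3. *If they are not Markov equivalent, then $\Lambda(G,H)=\infty$.*

*The values $3/2$ and $2$ are attained, as are values arbitrarily close to $3$.*

**Corollary 1.** *For $3/2\le\rho<2$, two DAGs are indistinguishable iff they are doubly equivalent. For $\rho\ge3$, they are indistinguishable iff they are Markov equivalent. Neither range of $\rho$ can be enlarged.*

### 3.1 High-Level Understanding of Routes

Green and red enter a route at its two ends and meet at the pivot. A color moves freely from child to parent. To move from a parent to a child $v$, it must wait for white to climb from $C$ through $v$ to that parent. The cost of an inward edge accounts for this wait.

The two edges of a fork are therefore crossed simultaneously, whereas those of a chain are crossed in turn. Indeed, a $1$-route has no inward edge, which gives the following test.

**Remark 1.** Nodes $a,c$ are adjacent iff $\tau_G=1$ for the query $(a\perp\!\!\!\perp c\mid V\setminus\{a,c\})$. A triple $(a,b,c)$ is a fork iff $\tau_G=1$ for the query $(a\perp\!\!\!\perp c\mid V\setminus\{a,b,c\})$. For $\rho<2$, we have $\tau_G=1$ iff the response time is below $2$.

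The substance of Proposition 2 lies in its upper bounds, which cover queries of every size and routes of every length.

### 3.2 A Note on What Remains Hidden

A nonempty set $M$ is a *module* if each node outside $M$ is a parent of all of $M$, a child of all of $M$, or adjacent to none of $M$. A module is *straight* if it induces a connected DAG all of whose triples are chains. Single nodes are straight modules.

**Proposition 3.** *Two DAGs with the same skeleton are doubly equivalent iff $V$ can be partitioned into straight modules of both, so that every edge between different parts has the same direction in both.*

The proof is in Sec. A-II. Reversing all edges inside a module preserves acyclicity, so we obtain the following.

**Corollary 2.** *For $3/2\le\rho<2$, a DAG is distinguishable from every other DAG iff it has no straight module with two or more nodes. This condition is sufficient for every $\rho<2$.*

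For example, in a connected DAG without triangles, a module containing an edge must be all of $V$. A straight DAG without triangles is a directed path. Thus timing identifies *every connected triangle-free DAG other than a directed path*.

## 4 Response Times in Action: A Case Study

Three examples illustrate the definitions and establish the sharpness claims of Proposition 2.

**Ratio 2.** Let $G$ be $a\leftarrow b\to c$ and let $H$ be $a\to b\to c$, as in the Introduction. For $(a\perp\!\!\!\perp c\mid\varnothing)$ we have $\tau_G=1$ and $\tau_H=2$. Every finite value of $\tau$ in these graphs is $1$ or $2$, so $\Lambda=2$.

**Ratio 3/2.** Take the edges
$$a\to\{u,c\}\to q\leftarrow\{u',c'\}\leftarrow b,\qquad q\to q'\to q''.$$
Add $u\to c$ and $u'\to c'$ to obtain $G$, and add the opposite two edges to obtain $H$. These DAGs are doubly equivalent by Proposition 3. Consider $(a\perp\!\!\!\perp b\mid c,c',q'')$.

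In $G$, the route $a\to u\to q\leftarrow u'\leftarrow b$ with pivot at $q$ has duration $4$. In $H$, we have $d(u)=d(u')=3$. One half of any route reaches $q$, say the half starting at $a$. It takes the step $a\to u$ and at least one further step, so $\tau_H\ge3+2+1=6$.

Observing $c$ and $c'$ has no effect on the answer here. It makes $G$ faster by letting the colors descend early.

**Ratio approaching 3.** For $L\ge2$, take a path $v_0,\dots,v_{2L}$, and attach a directed path of length $L-2$ from $v_L$ to the only observed node. In $H$, all $2L$ edges point toward $v_L$. In $G$, only the two edges at $v_L$ do. The DAGs are Markov equivalent by (F1).

For $A=\{v_0\}$ and $B=\{v_{2L}\}$, the pivot at $v_L$ gives $\tau_G\le L$. In $H$, one half of any route reaches $v_L$, and its first edge costs at least $(2L-3)+2+(L-1)$. Hence $\tau_H\ge3L-2$.

## 5 Technical Discussion

Nobandegani and Psaromiligkos (2018, Propositions 2–4) gave successively finer upper bounds on the order of the clash time. Proposition 1 gives its exact range.

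Corollary 1 and Proposition 3 are counterparts of (F1) and (F2) for timed judgments. The closest earlier results of this kind are those of Améndola, Boege, Hollering, and Misra (2025), who characterize the refinement of Markov equivalence induced by continuous Lyapunov models. Their relation differs from ours; for instance, it separates a three-node directed path from its reversal. The forcing argument behind Proposition 3 is in the style of Gallai (1967). Straight DAGs are known as the acyclic local-tournament orientations of connected proper interval graphs (Deng, Hell, & Huang, 1996).

We next ask how many queries are needed. Let $s$ be the size of the largest clique of reversible edges. From answers alone, Franquesa Monés, Zhang, and Uhler (2026) learn the Markov equivalence class with $n^{O(s)}$ queries. Building on Zhang, Shiragur, and Uhler (2024), they also show that $2^{\Omega(s)}$ queries are necessary.

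Let $w$ be the size of the largest module that is a clique. Such a module can be reordered freely, so $w\le s$. The difference can be large: attaching a private child to each node of a complete DAG gives $s=n/2$ and $w=1$.

**Proposition 4.** *The following statements hold for deterministic learners making timed queries.*

1. *If $\rho<2$, the skeleton, colliders, and forks of any DAG can be learned with at most $3n^{w+3}$ queries, without prior knowledge of $w$.*
2. *Let $n=k(w+1)$ with $k\ge3$. Even at $\rho=1$, learning the Markov equivalence class of DAGs with parameter $w$ takes more than $\frac{k-1}{2}\binom{kw}{w}$ queries in the worst case. For fixed $w$, this is $\Omega(n^{w+1})$.*
3. *If $\rho\ge2$ and $n\ge6$ is even, learning the Markov equivalence class takes at least $2^{n/2-2}-1$ queries in the worst case, even among DAGs with $w=1$.*

The proof is in Sec. A-IV. Timing thus replaces $s$ by $w$ in the exponent while identifying a smaller class. For $w=1$, the number of queries jumps from $O(n^4)$ to exponential exactly at $\rho=2$. Both lower bounds adapt the device of deleting edges from a clique used by Zhang et al. (2024).

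## 6 General Discussion

Taken as a psychological model, $\mathcal D^\ast$ makes two predictions that a purely normative account cannot make. A dependence due to a common cause should be detected faster than one due to a mediator. Evidence that leaves an answer unchanged can also make that answer come sooner. Conversely, a reasoner gains little by searching for a better representation of the same independencies, since no Markov equivalent graph is three times faster on any query.

The learner of Proposition 4 tolerates more noise than we have assumed. Suppose delays are independent and at least $1$, possibly unbounded, and each is below $2$ with probability at least $\pi$. If $\tau_G=1$, the timely arrival of at most two messages produces a clash before time $2$. If $\tau_G\ge2$, no such clash is possible. The learner uses timing only through Remark 1, so repeating those queries $O(\pi^{-2}\log n)$ times suffices with high probability.

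Our results concern a reasoner who runs $\mathcal D^\ast$, starts all colors together, and can be asked about every node. They do not improve causal discovery from statistical data. We have also left two questions open. We have no graphical characterization of indistinguishability for $\rho<3/2$ or $2\le\rho<3$ beyond what Proposition 2 implies, and a factor of $n^2$ separates the first two bounds of Proposition 4.

# Appendix A

## A-I Proof of Proposition 1

Edges with observed tails carry no effective messages, and we disregard them.

Assign a time to each admissible walk starting in $A$. The trivial walk has time $0$. A step to a parent changes the time from $\sigma$ to $\sigma+1$. A step to a child $v$ changes it to $\max\{\sigma,d(v)+1\}+1$. Let $g(v)$ be the least time of such a walk ending at $v$, and define $r(v)$ likewise from $B$. Unrolling the recursion gives
$$\tau_G=\min_v\max\{g(v),r(v)\}.$$

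A node writes to a child only after hearing from it. Hence an initially uncolored node gets its first color from a child, and then writes to all its parents.

**Lower bound.** By induction on events, a node $v$ that is white at time $\sigma$ has $d(v)\le\sigma$. We claim that, up to and including the first clash, a green message reaching $v$ at time $\sigma$ implies $g(v)\le\sigma$.

For a message from a child, this follows at once by induction. Suppose it comes from a parent $u$. Then $u$ had heard from $v$, and that earlier message was not red, because $u$ is green and has not clashed. If it was green, then $v$ was already green and the claim holds. If it was white, it arrived no earlier than $d(v)+1$, so
$$\sigma\ge\max\{g(u),d(v)+1\}+1\ge g(v).$$
The same argument applies to red. Thus no clash precedes time $\tau_G$.

**Upper bound.** Suppose $\tau_G<\infty$ and no clash occurs up to and including time $\rho\tau_G$. By induction, every $v$ with $d(v)\le\tau_G$ is colored by time $\rho\,d(v)$. We show by induction on $g(v)\le\tau_G$ that $v$ is green by time $\rho\,g(v)$. This is clear if $g(v)=0$. Otherwise, let $u$ precede $v$ on an optimal walk.

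If $u$ is a child of $v$, then $u$ notifies $v$ on turning green, unless the green came from $v$. Either way the claim holds.

If $u$ is a parent of $v$, put $\sigma=\rho\max\{g(u),d(v)+1\}$. By time $\sigma$, the node $u$ is green and has heard from $v$. Suppose $v$ is not yet green, so that it has sent no green message. If $u$ was green when it first heard from $v$, it replied in green. Otherwise it turned green later, through another neighbor, and then notified $v$. So $v$ is green by time $\sigma+\rho\le\rho\,g(v)$.

The same holds for red. A node attaining $\tau_G$ is then both green and red, a contradiction.

Finally, giving all messages the same delay $\theta\in[1,\rho]$ rescales the case $\rho=1$ and yields response time $\theta\tau_G$. $\blacksquare$

## A-II Proof of Proposition 3

Suppose the partition exists. A triple with one edge inside a module lies wholly inside it, and so is a chain in both DAGs. Every other triple is oriented identically in both. Hence the DAGs are doubly equivalent.

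Conversely, let $G$ and $H$ be doubly equivalent, and let $D$ be the set of edges on which they disagree. Take as parts the connected components of $(V,D)$. Let $M$ be a part, let $xy\in D$ lie in $M$, and let $z\notin M$ be adjacent to $x$.

We must have $z\sim y$. Otherwise exactly one edge of the triple $(z,x,y)$ would be reversed, changing its type. If $z\to x$, acyclicity of the DAG containing $x\to y$ forces $z\to y$. If $x\to z$, acyclicity of the other DAG forces $y\to z$. By connectivity, $M$ is a module of both DAGs.

By (F3), every edge inside $M$ is reversible, so by (F1) the set $M$ contains no collider. The same argument for the reversed DAGs shows that it contains no fork. Thus $M$ is straight. $\blacksquare$

We will also need the following standard property.

**Lemma A.1.** *In a straight module, every chordless path is directed and the topological order is unique. If $u\to v$, the nodes from $u$ to $v$ in this order form a clique.*

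**Proof.** Any three consecutive nodes of a chordless path form a chain, so the path is directed. Hence any two nodes are joined by a directed path. The order $x_1,x_2,\dots$ is therefore unique, and $x_i\to x_{i+1}$ for all $i$. Suppose $x_i\to x_k$ with $k>i+1$. The absence of forks gives $x_{i+1}\to x_k$, and the absence of colliders gives $x_i\to x_{k-1}$. Induct on $k-i$. $\blacksquare$

## A-III Proof of Proposition 2

Statement (3) holds because some query has a finite response time in only one of the DAGs. Sharpness follows from Sec. 4. Below, "by symmetry" refers to exchanging $A$ and $B$ and reading the walk backwards.

### A-III.I Proof of Statement (2)

The DAGs differ in a fork, so Remark 1 gives $\Lambda\ge2$.

Fix a query with $\tau_G<\infty$. For an admissible walk from $A$ to $B$, let $m$ be its length, and let $h$ be the largest value of $d$ at its head-to-head nodes ($h=0$ if there are none). Let $\mu_G$ be the minimum of $m+h$ over these walks. The upper bounds follow from the next two lemmas, since there are finitely many queries.

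**Lemma A.2.** $\tau_G\le\mu_G\le\max\{2,\,3\tau_G-2\}$.

**Proof.** A $t$-route has $m\le2t$, and its head-to-head nodes have $d\le t-2$. This gives the second inequality.

For the first, take a walk attaining $\mu_G$. By symmetry, it contains a maximal directed stretch $v_l\to\dots\to v_k$ with $l<k$ and $l\le m/2\le k$. Choose the pivot $j=\max\{l,m-k\}\le m/2$.

Consider an inward edge to the left of the pivot, with head $v_i$, where $1\le i\le j$. From $v_i$, follow the walk to the right for as long as its edges point that way, stopping at $v_{k'}$. If $i\le l$, then $k'<l$. If $i>l$, then $j=m-k>0$ and $k'=k<m$. In both cases $v_{k'}$ is head-to-head and $k'+j\le m$. The cost is therefore at most
$$h+(k'-i)+2+(j-i)\le h+m.$$

An inward edge to the right of the pivot has head $v_i$ with $k\le i\le m-1$. Following the walk leftwards from $v_i$ leads to a head-to-head node of index at least $k$. The cost is at most
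$$h+(i-k)+2+(i-j)\le h+2m-k-j\le h+m.\qquad\blacksquare$$

**Lemma A.3.** *Markov equivalent DAGs have the same value of $\mu$.*

**Proof.** By (F2), it suffices to prove $\mu_H\le\mu_G$ when $H$ arises from $G$ by reversing a covered edge $x\to y$. Among walks attaining $\mu_G$, take one with the fewest edges.

This walk is a path. Indeed, if $v_i=v_{i'}$ with $i<i'$, delete the steps between these positions. Only $v_i$ can newly become head-to-head. In that case the deleted part begins with a directed path to a head-to-head node, by acyclicity, so $d(v_i)\le h+i'-i$. Thus $m+h$ does not increase, a contradiction.

For $v\ne x$, a shortest directed path from $v$ to $C$ avoids the edge $x\to y$, since every parent of $x$ is a parent of $y$. Hence $d_H(v)\le d_G(v)$.

Suppose our path uses the edge $xy$. If it also contained an edge $p\to x$, we could shorten it using $p\to y$. Failing that, if it contained another edge $p\to y$, we could shorten it using $p\to x$. Neither change creates a head-to-head node, so neither edge is present. In particular, $y$ is unobserved. The path is then admissible in $H$ with the same head-to-head nodes, none of which is $x$.

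Suppose the path avoids the edge $xy$. It is admissible in $H$, and it serves unless $x$ is head-to-head and $d_H(x)>d_G(x)$. In that case a shortest path in $G$ from $x$ to $C$ starts with $x\to y$, so $d_H(y)<d_G(x)$. Replacing $x$ by $y$ gives the required walk. $\blacksquare$

### A-III.II Proof of Statement (1)

Call the parts given by Proposition 3 *blocks*. Fix a query with $t=\tau_G<\infty$, and take a $t$-route $v_0,\dots,v_m$ in $G$ with the fewest edges. Let $j$ be its pivot. We prove $\tau_H\le3t/2$ in three parts.

In each shortening below, no edge acquires an observed tail, and retained edges keep their status as inward or not. With one stated exception, no retained node moves farther from the pivot. So only new edges need checking.

**Part I: The route lies within one block, or has no edge inside any block.**

Otherwise, some maximal stretch $v_l,\dots,v_r$ inside a block $M$ has $l<r$ and is not the whole walk. Call an end of the stretch *closed* if its neighbor on the walk outside $M$ is a parent of $M$. Call it *open* if that neighbor is a child of $M$ or does not exist. Open ends are unobserved. We replace the stretch by a single node, contradicting minimality.

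*(a) Both ends are open.* Keep one end, choosing an endpoint of the walk if the stretch contains one. A pivot in the stretch moves to that node. Edges to children of $M$ keep their heads, so no cost increases.

*(b) Both ends are closed.* Keep $v_r$ if $j<l$, and $v_l$ otherwise. A pivot in the stretch moves to that node. The kept node was already the head of an inward edge, so all costs are at most $t$.

*(c) One end is open and the other is closed.* By symmetry, $v_l$ is open and $v_r\leftarrow v_{r+1}$.

If $j>l$ or $l=0$, keep $v_l$, and move a pivot in the stretch to $v_{r+1}$. The new edge is not inward. The exception mentioned above is $l=j=0$, where $v_0$ ends up at distance $1\le t$ from the pivot.

If $j\le l$ and $l>0$, keep the index $j$. Keep $v_r$ if it is unobserved, and otherwise keep its unobserved parent $v_{r-1}$. The head of the inward edge from $v_{r+1}$ has gained at most $1$ in $d$ and has come at least one step closer to the pivot. Its cost has not increased. The edge to $v_{l-1}$ keeps its head.

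**Part II: The route has no edge inside any block.**

Its edges then have the same directions in $H$. For a block $M$, the number $\min_{v\in M}d(v)$ is the directed distance from $M$ to the blocks meeting $C$ in the quotient DAG. It is thus the same in $G$ and $H$. Consequently,
$$d_H(u)\le1+d_G(v)\quad\text{for every edge }u\to v\text{ between blocks.}\tag{1}$$

Replace each head-to-head node by a node of its block that minimizes $d_H$. This gives a route in $H$ on which inward edges into head-to-head nodes cost at most $t$. Consider any other inward edge, with head $v_i$. This node is unobserved, so $d_G(v_i)\ge1$.

If $i\ne j$, then $t\ge1+2+1=4$. The next edge toward the pivot leaves $v_i$ and is also inward. Applying (1) to that edge of the original route shows that our edge costs at most $t+2\le3t/2$ in $H$.

If $i=j$, then $t\ge3$. By symmetry, the edge is $v_{j-1}\to v_j$. Let $v_j\to\dots\to v_k$ be the longest directed continuation along the walk.

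- If $k<m$, then $v_k$ is head-to-head, so $d_H(v_j)\le k-j+d_G(v_k)\le t-2$. The edge costs at most $t$.
- If $k=m$, move the pivot to $j-1$. There are no inward edges to its right, and all costs to its left drop by one. The duration is at most $t+1\le3t/2$.

**Part III: The route lies within one block $M$.**

We first show that it is a chordless directed path.

Suppose it contains $x\to v\leftarrow y$. If $x=y$, delete these two steps, moving a pivot among them to $x$. Otherwise $x\sim y$, because $M$ is straight, and by symmetry $x\to y$. Use this edge instead, moving a pivot at $v$ to $x$. If the new edge is inward, it costs no more than $x\to v$ did, since $d(y)\le d(v)+1$. So the route has no head-to-head nodes, and hence no observed nodes.

The same replacement eliminates $x\leftarrow v\to y$: the new edge $x\to y$ is inward only if $v\to y$ was, and has the same head. By symmetry, the route is therefore $v_0\to\dots\to v_m$. A chord $v_i\to v_k$ would also shorten it, with a pivot strictly between its ends moved to $v_i$.

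By Lemma A.1, this path is also directed in $H$, possibly the other way. Placing the pivot at its source gives $\tau_H\le m$. We may therefore assume $m>3t/2$.

Any directed path of unobserved nodes from $A$ to $B$ can be made a $t$-route iff the following holds:

$(\ast)$ every node, other than the first, at distance $e\ge t$ from the last node has $d\le2t-2-e$.

To see this, place the pivot as close to the first node as the duration allows. For our path we thus take $j=m-t$, and obtain
$$1\le d_G(v_i)\le t-2-j+i\qquad(1\le i\le j).\tag{2}$$
In particular, $t/2<j\le t-2$, so $t\ge5$.

**Claim.** *For each $1\le i\le j$, there are an index $p$ with $i\le p\le t-2-j+2i$ and an observed node of $M$ adjacent to both $v_p$ and $v_{p+1}$.*

To prove the claim, take a shortest directed path $v_i=z_0\to\dots\to z_\delta=c$ to $C$ in $G$. It stays in $M$. Otherwise, its first node $q$ outside $M$ would give the shorter $t$-route $v_0\to q\leftarrow v_m$.

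Let $p\ge i$ be the largest index for which $v_p$ precedes $c$ in the order of $M$ in $G$. Suppose $p>i$, and let $z_f$ be the last of the nodes $z_0,\dots,z_\delta$ that precedes $v_p$. Then $f<\delta$, and $z_f\to v_p$ by Lemma A.1. Replace $v_i,\dots,v_p$ by $v_i,z_1,\dots,z_f,v_p$. If the resulting path were shorter, it would satisfy $(\ast)$, because each new node has smaller $d$ than $v_i$ and is closer to the end than $v_i$ was. Minimality therefore gives $p-i\le f+1\le\delta$.

The bound $p-i\le\delta$ also holds when $p=i$. By (2), $p\le t-2-j+2i\le m-2$. So $c$ lies between $v_p$ and $v_{p+1}$ in the order, and Lemma A.1 proves the claim.

Next, suppose $u\to u'\to u''$ are consecutive nodes of our path in $H$, and an observed node $c\in M$ is adjacent to $u'$ and $u''$. Then
$$d_H(u)\le2.\tag{3}$$
This is clear if $u'\to c$. Otherwise $c\to u'$, so $c\to u''$, and $c\sim u$ since $M$ has no collider. The direction $c\to u$ would make $(u,c,u'')$ a fork. Hence $u\to c$.

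*Case 1: The path has the same direction in $H$.* The claim and (3) give
$$d_H(v_{i-1})\le p-i+2\le t-j+i\qquad(1\le i\le j).$$
With pivot $j-1$, every cost is at most $t+2$, and both halves have length at most $t+1$. So $\tau_H\le t+2\le3t/2$.

*Case 2: The path is reversed in $H$.* Choose the pivot $T=\lfloor3t/2\rfloor<m$. Both halves have length at most $T$. The inward edges have heads $v_k$ with $T\le k\le m-1$. For such a $k$, put $i=2(k-T)+2$. Since $2T\ge3t-1$,
$$2\le i\le2(m-T)\le2j-t+1\le j.$$
Let $p$ be the index that the claim provides for $i$. Using $k\le t+j-1$, we get
$$p+2-k\le t-j+3k-4T+4\le2j-2t+3<0.$$
Thus $H$ has a directed path from $v_k$ to $v_{p+2}$ along our route, and (3) gives $d_H(v_k)\le k-p\le k-i$. The cost of the edge is at most
$$(k-i)+2+(k-T)=T.$$
Hence $\tau_H\le T\le3t/2$.

Exchanging $G$ and $H$ completes the proof. $\blacksquare$

## A-IV Proof of Proposition 4

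### Proof of Statement (1)

First learn the skeleton and forks by Remark 1, using at most $n^3$ queries.

Call a nonadjacent pair *settled* once a set $d$-separating it has been found. By (F4), the types of all triples with these endpoints are then known. Call a node *finished* if all nonadjacent pairs containing it are settled. We show how to finish one more node.

For an unfinished node $y$, let $Z_y$ be the set of nodes forming unsettled pairs with it. We try queries $(y\perp\!\!\!\perp Z_y\mid S)$ for candidate sets $S$ of neighbors of $y$. Any affirmative answer finishes $y$.

Some unfinished node $y$ has only finished proper descendants. For this node, $Z_y$ contains no descendant, so $S=\mathrm{pa}(y)$ succeeds by (F4). It remains to reconstruct $\mathrm{pa}(y)$ from a small guess.

Take a topological order that ends with $y$ followed by its proper descendants $x_1,x_2,\dots$. Call two nodes *twins* if they have the same closed neighborhood in the skeleton. Let $R$ be the longest initial run of $x_1,x_2,\dots$ consisting of twins of $x_1$, and let $q$ be the next node. If $y$ has no children, let $R$ be empty. Consecutive twins in a topological order form a module that is a clique, so $|R|\le w$. All nodes of $R$ are children of $y$.

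If $q$ does not exist, the parents of $y$ are its neighbors outside $R$. Otherwise, take any $p\in R$. Each neighbor $u\notin R\cup\{q\}$ of $y$ is either *early*, meaning before $y$, or *late*, meaning after $q$. The parents of $y$ are exactly the early neighbors. An unfinished $u$ is early. A finished $u$ is classified as follows.

1. If $u\not\sim p$, then $u$ is late iff $(u,y,p)$ is a fork.
2. If $u\sim p$ and $u\not\sim q$, let $o=p$ when $p\sim q$, and $o=y$ otherwise. The node $q$ has a parent in $R\cup\{y\}$, so $o\to q$. Then $u$ is late iff $(u,o,q)$ is a fork.
3. If $u\sim p$, $u\sim q$, and $p\not\sim q$, then $u$ is early iff $(p,u,q)$ is a fork.
4. Suppose $u,p,q$ are pairwise adjacent. Since $p$ and $q$ are not twins, some other node $z$ is adjacent to one of them, $o$, and not to the other, $o'$. Fix $z$ independently of $u$, and guess the direction of the edge $zo$.
   - If $z\not\sim u$, the type of $(z,o,u)$ is known, because $u$ is finished. It determines the direction of $ou$, and hence classifies $u$.
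   - If $z\sim u$, the type of $(z,u,o')$ is known, because $o'$ is finished. When $z\to o$, acyclicity shows that it is a collider iff $u$ is late. When $o\to z$, it is a fork iff $u$ is early.

A guess therefore consists of $y$, the set $R$, the node $q$ or its absence, and one bit. Try guesses in order of increasing $|R|$, skipping those to which the rules do not apply. Some query succeeds within $n\cdot n^w\cdot n\cdot2$ attempts. After at most $n$ such rounds, all colliders are known. The total number of queries is at most $n^3+2n^{w+3}\le3n^{w+3}$. $\blacksquare$

### Proof of Statement (2)

Take a node $z$, a set $U$ of $kw$ nodes, and a set $Y$ of $k-1$ nodes. Make all pairs adjacent, except that $z$ is adjacent to no node of $Y$. Consider all orientations given by orders
$$z,\ U_1,\ y_1,\ U_2,\ \dots,\ y_{k-1},\ U_k,$$
where the sets $U_i$ partition $U$ into parts of size $w$, each ordered by a fixed rule, and the $y_i$ enumerate $Y$. These DAGs have pairwise different colliders. Every clique module with at least two nodes lies within some $U_i$, and each $U_i$ is such a module. So their parameter is $w$.

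If a node of $A$ is adjacent to a node of $B$, the response time is $1$ throughout the family. Otherwise, by symmetry, $A=\{z\}$ and $B\subseteq Y$. Then $\tau\ge2$, since $z$ has no parents.

Fix $y\in B$. An unobserved node of $U$ before $y$ gives a $2$-route, as does an observed node of $U$ after $y$. So the response time is $2$ unless $y=y_i$ and $C\cap U=U_1\cup\dots\cup U_i$ for some $i$. The size of $C\cap U$ determines $i$. This exception therefore affects at most a fraction $1/\big((k-1)\binom{kw}{w}\big)$ of the family.

Answer $1$ or $2$ accordingly. After at most $\frac{k-1}{2}\binom{kw}{w}$ queries, at least half of the family, and hence at least two DAGs, remain consistent with all responses. $\blacksquare$

### Proof of Statement (3)

Take *core* nodes $\{a,b\}\cup N$ with $|N|=n/2-2$, and give each a private child. For $F\subseteq N$, let $G_F$ join all core pairs except $ab$, oriented by an order of the form $F,a,b,N\setminus F$. These $2^{|N|}$ DAGs have pairwise different colliders. Each has $w=1$: private children distinguish core nodes, and another core neighbor distinguishes a core node from its private child.

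Associate each node with the core node that it equals or hangs from. Call the node *live* if that core node is unobserved. If $A$ or $B$ has no live node, then $\tau=\infty$ for every $F$.

Otherwise, choose live nodes in $A$ and $B$. If their core nodes are equal or adjacent, then $\tau\le2$. If their core nodes are $a$ and $b$, a pivot at an unobserved node of $F$, or at an observed node of $N\setminus F$, again gives $\tau\le2$. Such a node exists unless $C\cap N=F$.

For $\rho\ge2$, response time $2$ is possible whenever $\tau\in\{1,2\}$. An adversary who answers $\infty$ or $2$ accordingly loses at most one candidate $F$ per query. Hence at least $2^{|N|}-1$ queries are needed. $\blacksquare$

## References

Alós-Ferrer, C., Fehr, E., & Netzer, N. (2021). Time will tell: Recovering preferences when choices are noisy. *Journal of Political Economy, 129*.

Améndola, C., Boege, T., Hollering, B., & Misra, P. (2025). Structural identifiability of graphical continuous Lyapunov models. arXiv:2510.04985.

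Andersson, S. A., Madigan, D., & Perlman, M. D. (1997). A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics, 25*.

Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proceedings of UAI*.

Collins, A. M., & Quillian, M. R. (1969). Retrieval time from semantic memory. *Journal of Verbal Learning and Verbal Behavior, 8*.

Deng, X., Hell, P., & Huang, J. (1996). Linear-time representation algorithms for proper circular-arc graphs and proper interval graphs. *SIAM Journal on Computing, 25*.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Gallai, T. (1967). Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae, 18*.

Nobandegani, A. S., & Psaromiligkos, I. N. (2018). A rational distributed process-level account of independence judgment. arXiv:1801.10186.

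Pearl, J. (1988). *Probabilistic reasoning in intelligent systems*. Morgan Kaufmann.

Schweickert, R. (1978). A critical path generalization of the additive factor method: Analysis of a Stroop task. *Journal of Mathematical Psychology, 18*.

Townsend, J. T., & Nozawa, G. (1995). Spatio-temporal properties of elementary perception: An investigation of parallel, serial, and coactive theories. *Journal of Mathematical Psychology, 39*.

Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. *Proceedings of UAI*.

Zhang, J., Shiragur, K., & Uhler, C. (2024). Membership testing in Markov equivalence classes via independence query oracles. arXiv:2403.05759.
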